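# Statistical Inverse Problems on Arbitrary Banach Spaces: The Cost of an Unknown Design

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the recovery of $u$ from $m$ noisy, bounded samples of $Au$. Here $A$ is a linear operator with bounded evaluations on an arbitrary Banach space, and $u$ lies in a bounded symmetric convex source set. The law of the sample points is unknown, and is only assumed to dominate a fixed multiple of a reference measure. We bound the minimax error from both sides by fixed-design errors, with no capacity assumption. The upper bound uses about $m$ random nodes and the lower bound uses $m^{2+\epsilon}$. Neither exponent can be improved. We also determine, for every Banach space, the worst-case number of samples that replaces knowledge of the design. It is $m^{q/2+o(1)}$, where $q$ is conjugate to the supremal Rademacher type of the dual. For a linear functional, the error of the best estimator linear in the responses is governed by the fixed-design modulus with $m^{1+o(1)}$ nodes. Nonlinear estimators can be better by a power of $m$, so Donoho's theorem on the optimality of linear estimators fails for an unknown design.

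**Keywords:** Inverse problem · Statistical learning · Non-reflexive Banach space · Minimax rate · Unknown design

## 1 Introduction

A linear inverse problem asks for the solution of $Au=g$ when $g$ is known only approximately. For deterministic noise, the best accuracy over a symmetric convex source set $K$ is given, up to a constant, by the modulus of continuity of $A^{-1}$ on $K$. This holds in every Banach space. See [19] for the regularization theory in this setting.

In statistical inverse learning, $g$ is a function on a set $X$. One observes independent pairs $(x_i,y_i)$, $1\le i\le m$, from an unknown law $\rho$ with $\mathbb E[y\mid x]=g(x)$. The marginal law of $x$ is called the design. Blanchard and Mücke [3] found optimal rates in Hilbert spaces. Convex penalties were studied in [4], and matching bounds for $\ell^1$ under an effective dimension condition appear in [16]. Joseph and Rajan considered uniformly convex spaces in [11]. In [12] they passed to arbitrary Banach spaces, dropped the capacity assumption, and left optimality open.

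At this level of generality it matters that the design is unknown. For example, let $K$ be the unit ball of $C[0,1]$, and suppose we want $\int_0^1u$. If the design is known to be uniform, the sample mean has error $m^{-1/2}$. If we only know that its density is at least $1/2$, no estimator is uniformly consistent. This is the phenomenon of Robins and Ritov [17]. Lower bounds of this kind are known for particular classes, such as Hölder balls [18] and bounded functions on a finite set [22].

The usual way around an unknown design is to condition on the sample points and solve the resulting fixed-design problem. For a linear functional and Gaussian noise, Donoho [5] showed that a linear estimator then is optimal up to a constant. Such estimators are developed further in [1, 7]. We ask how much conditioning loses, and how much is lost by not knowing the design. We know of no earlier answer for general source sets.

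We give three answers, for symmetric convex $K$ and designs $\nu\ge\tau\mu$, where $\mu$ is a reference measure.

1. Any estimator for the unknown design yields a worst-case fixed-design estimator on $m^{2+\epsilon}$ random nodes, of which only $m^{1+\epsilon}$ carry a response. The two problems therefore agree on consistency, on the existence of a polynomial rate, and on all logarithmic rates. The exponent $2$ in this reduction is optimal.
2. The worst-case cost of not knowing the design is determined by the Rademacher type of the dual space. It is subpolynomial on $\ell^p$ for $1<p\le2$ and on some non-reflexive spaces. It exceeds every polynomial on $\ell^1$ and $C[0,1]$.
3. For linear estimators of a linear functional, conditioning loses at most a factor $m^{o(1)}$ in the number of nodes. For general estimators it can lose a power of $m$ in the error.

The main step is Lemma 8. It starts from elements of $K$ whose images are small on a random set of nodes. It turns them into a prior whose data resemble pure noise, although a fixed fraction of the sample misses the nodes.

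Section 2 describes the setting, and Section 3 states the results. Section 4 proves the general bounds. Section 5 contains the examples, including those that establish sharpness. Section 6 concludes.

## 2 Problem setting

Let $B_1$ be a real Banach space, and let $A$ be a linear map from $B_1$ to the measurable real functions on a separable metric space $X$. Fix a source set $K\subset B_1$ and a probability measure $\mu$ on $X$. The error is measured in a continuous seminorm $\|\cdot\|_0$. The main cases are the norm of $B_1$, and $|f(\cdot)|$ with $f\in B_1^*$. We call these data a *problem*.

Fix $\tau\in(0,1)$, $\delta\in(0,1/4]$ and $\epsilon\in(0,1/2]$. Unless stated otherwise, the constants $c,C>0$ and the meaning of "large $m$" depend only on $\tau,\delta,\epsilon$. Non-integer sample sizes are rounded up. For $S=(x_1,\dots,x_N)$ we write $\mu_S$ for the empirical measure, and $\langle\cdot,\cdot\rangle_S$, $\|\cdot\|_S$ for the inner product and norm of $L^2(\mu_S)$.

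### 2.1 Definitions and basic results

Estimators may be randomized and may depend on the problem. The response at $x$ has conditional mean $(Au)(x)$.

**Definition 1 (unknown and known design).** $R(m)$ is the infimum of those $r$ for which some estimator $T$, based on $m$ samples, satisfies
$$\mathbb P\{\|T-u\|_0>r\}\le\delta\quad\text{for all }u\in K\text{ and all designs }\nu\ge\tau\mu .$$
We write $R_\mu(m)$ when only $\nu=\mu$ is allowed. Clearly $R_\mu(m)\le R(m)$.

**Definition 2 (fixed design).** Let $n\le N$. Nodes $S\sim\mu^N$ are drawn and revealed, and $u\in K$ is chosen afterwards. Independent responses are then observed at $n$ indices drawn uniformly without replacement. $F(n,N)$ is the infimum of those $r$ for which some estimator satisfies
$$\mathbb E_S\sup_{u\in K}\mathbb P\{\|T-u\|_0>r\mid S\}\le\delta/2 .$$
Thus $F(n):=F(n,n)$ is the usual minimax error conditional on $n$ random points.

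**Definition 3 (type).** A Banach space has type $p\in[1,2]$ if $\mathbb E\|\sum\sigma_if_i\|\le C(\sum\|f_i\|^p)^{1/p}$ for some $C$ and all finite families $(f_i)$. Here the $\sigma_i$ are independent random signs. Let $q(B_1)\in[2,\infty]$ be the exponent conjugate to the supremum of the types of $B_1^*$. We also put
$$\mathfrak R_n=\sup_{x_1,\dots,x_n}\mathbb E\sup_{u\in K}\frac1n\sum_{i=1}^n\sigma_i(Au)(x_i).$$

We use standard concentration inequalities. Bernstein's inequality remains valid for sampling without replacement [8]. We also use three further facts.

**(F1)** (Fano.) Let $E_1,\dots,E_M$ be disjoint events with $P_a(E_a)\ge1/2$ and $\mathrm{KL}(P_a\|P_0)\le t$ for all $a$. Then $\log M\le2(t+\log2)$.

**(F2)** ([20, Theorem 1], for the square loss.) Suppose $|Au|\le1$ on $K$, and let $S\sim\mu^n$ with $n\ge2$. With probability at least $1-\delta/4$, every $u\in K$ satisfies
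$$\|Au\|_{L^2(\mu)}^2\le2\|Au\|_S^2+C\big(\mathfrak R_n^2\log^3n+1/n\big).$$

**(F3)** (Maurey and Pisier [15].) Let $p$ be the supremum of the types of an infinite-dimensional Banach space. For every $k$, the space contains $f_1,\dots,f_k$ with $\frac12\|a\|_p\le\|\sum a_jf_j\|\le\|a\|_p$ for all $a\in\mathbb R^k$.

### 2.2 Assumptions

The following hold throughout.

**(A1)** $|(Au)(x)|\le\|u\|_{B_1}$ for all $u$ and $x$.

**(A2)** $K$ is a nonempty, closed, convex, symmetric and separable subset of the unit ball.

**(A3)** The responses lie in $[-1,1]$, and $\mathbb E[y\mid x]=(Au)(x)$ for some $u\in K$.

Assumption (A1) is the evaluation bound of [12], normalized. We need neither reflexivity nor injectivity. The design may have atoms.

A response can be replaced by a random sign with the same mean, so we assume $y\in\{-1,1\}$. For two such signs with means $a$ and $b$,
$$\mathrm{KL}(a\|b)\le(a-b)^2/(1-b^2).\tag{1}$$
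We write $P_0$ for the law of the sample when $\nu=\mu$ and $u=0$.

Near-optimal elements are always selected as the first suitable member of a fixed countable dense set. This makes the selections measurable and symmetric in the nodes. The supremum in Definition 2 is measurable, since the probability is lower semicontinuous in $u$.

## 3 Main results

The first theorem compares the unknown design with a fixed design.

**Theorem 1.** For every problem and all large $m$,
$$c\,F(m^{1+\epsilon},m^{2+\epsilon})\le R(m)\le F(\tau m/4).$$

**Corollary 2.** For every problem and all large $m$,
$$c\,F(m^{2+\epsilon})\le R(m)\le F(\tau m/4).$$
In particular, $R(m)\to0$ if and only if $F(m)\to0$. One of them decays polynomially if and only if the other does. For each $a>0$, we have $R(m)\asymp(\log m)^{-a}$ if and only if $F(m)\asymp(\log m)^{-a}$.

The numbers of nodes in Theorem 1 have the best possible exponents.

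**Theorem 3.** Let $\eta\in(0,1/2]$. For every $m\ge m_0(\eta,\tau,\delta)$ there are finite-dimensional problems with the following properties.

(a) $F(m^{1+\eta/60},m^{2-\eta})\ge1/8$, while $R(m)\le2m^{-\eta/60}$.

(b) $F(m,m^{1+\eta})\le Cm^{-1/2}$, while $R(m)\ge c(\eta,\tau)>0$.

We next compare the unknown design with a known one.

**Theorem 4.** Let $2\le q<\infty$.

(a) Suppose $\mathfrak R_n\le C_0n^{-1/q}$ for all $n$. Then
$$R(m^{q/2+\epsilon})\le C\,R_\mu(m)\qquad\text{for }m\ge m_0(q,C_0,\epsilon,\tau,\delta).$$
If $q>q(B_1)$, the hypothesis holds for all problems on $B_1$, with a common $C_0$.

(b) If $q<q(B_1)$, there is $a>0$ such that, for all sufficiently large $m$, some problem on $B_1$ with error $|f(\cdot)|$ has
$$R_\mu(m)\le Cm^{-1/2}\quad\text{and}\quad R(m^{q/2})\ge m^{-1/2+a}.$$

We have $q(\ell^p)=\max(p,2)$ for $1<p<\infty$, and $q(B_1)=\infty$ for $\ell^1$, $c_0$, $L^1[0,1]$ and $C[0,1]$. The dual of James's space of type 2 [9] is non-reflexive and has $q(B_1)=2$.

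The last two theorems concern a functional $f\in B_1^*$. A *linear estimator* has the form $\sum_ih_i(x_1,\dots,x_m)y_i$, with arbitrary measurable weights. By the symmetry of $K$, an intercept would not help. Let $R_{\rm lin}(m)$ be the infimum, over linear estimators, of the worst root mean square error over $u\in K$ and $\nu\ge\tau\mu$. Define
$$\omega_S=\sup\{f(u):u\in K,\ \|Au\|_S^2\le1/m\},\qquad\omega(m,N)=\mathbb E_{S\sim\mu^N}\,\omega_S .$$

**Theorem 5.** For every problem with error $|f(\cdot)|$ and all large $m$,
$$c\,\omega(m,m^{1+\epsilon})\le R_{\rm lin}(m)\le C\,\omega(m,\tau m/4).$$
The upper bound is attained by the weights that minimize the Tikhonov functional
$$\sup_{u\in K}\Big|f(u)-\sum_{i=1}^mh_i(Au)(x_i)\Big|^2+\sum_{i=1}^mh_i^2 .\tag{2}$$

**Theorem 6.** For every large $m$ there is a finite-dimensional problem with error $|f(\cdot)|$ such that
$$R_{\rm lin}(m)\ge c\quad\text{and}\quad F(m^{21/20})\ge1/2 .$$
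For the same problem, a nonlinear estimator has root mean square error at most $Cm^{-1/16}$ for all $u\in K$ and all $\nu\ge\tau\mu$.

## 4 Proofs

Lemmas 7 and 8 construct the priors behind Theorem 1. With (F1), these priors bound certain packing numbers. Lemmas 9 and 10 turn the packing bounds into a fixed-design estimator.

Let $\xi$ be a symmetric function of $N$ independent $\mu$-distributed nodes. For a subfamily $H$ of the nodes, write $\xi[H]=\mathbb E[\xi\mid H]$. If $\xi$ takes values in $K$, so does $\xi[H]$. Given blocks $H_1,H_2,\dots$ of nodes, $H_I$ denotes the union of the blocks indexed by $I$. We write $[L]=\{1,\dots,L\}$.

The first lemma is a standard consequence of the Hoeffding decomposition [6].

**Lemma 7.** Let $\xi$ be symmetric and real-valued, with $|\xi|\le1$.

(a) If $H\subset H'$ and $|H'|\le N/2$, then $\mathbb E(\xi[H']-\xi[H])^2\le2|H'\setminus H|/N$.

(b) Let $H_1,\dots,H_G$ be disjoint blocks of equal size. For $J\subset[G]$, put $\xi_J=\sum_{I\subset J}(-1)^{|J|-|I|}\xi[H_I]$. Then $\mathbb E\xi_J^2\le\binom G{|J|}^{-1}$.

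*Proof.* The variables $\xi[H,x_i]-\xi[H]$, for $x_i$ outside $H$, are projections of $\xi$ onto mutually orthogonal subspaces. They have equal norms, so each has squared norm at most $1/(N-|H|)$. Summing martingale increments gives (a). The $\xi_J$ with a given $|J|$ are also projections onto orthogonal subspaces and have equal norms. This gives (b). ∎

**Lemma 8.** There is $\theta=\theta(\epsilon,\tau)\in(0,1]$ such that the following holds for large $m$ and $N=m^{2+\epsilon}$. Let $U:X^N\to K$ be symmetric, with $\|U-v\|_0\le\varrho$. Then there is a prior on pairs $(\nu,u)$ with
$$\nu\ge\tau\mu,\qquad u\in K,\qquad\|u-\theta v\|_0\le\varrho,$$
whose sample law is within total variation $1/4$ of a law $\widetilde P$ satisfying
$$\mathrm{KL}(\widetilde P\|P_0)\le m\,\mathbb E\|AU\|_S^2+1 .$$

*Proof.* Put $G=\lceil m^{\epsilon/2}\rceil$, $N_1=\lfloor N/G\rfloor$ and $L=\lceil3/\epsilon\rceil$. Draw $S\sim\mu^N$, and take $G$ disjoint blocks $S_1,\dots,S_G$ of size $N_1$. For $I\subset[L]$ define
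$$\pi_I=\frac{(1-\tau)|I|}L,\qquad c_I=\alpha\,\frac{(-1)^{L-|I|}}{1-\pi_I},$$
where $\alpha\in(0,1/2]$ is chosen so that $\sum_I|c_I|=1/2$.

The number $\theta=\sum_Ic_I$ is $\alpha$ times the $L$-th forward difference at $0$ of $t\mapsto(1-(1-\tau)t/L)^{-1}$. This function has a positive $L$-th derivative on $[0,L]$, so $\theta>0$. The prior is
$$\nu=\tau\mu+\frac{1-\tau}L\sum_{\ell=1}^L\mu_{S_\ell},\qquad u=\sum_{I\subset[L]}c_I\,U[S_I].$$
It satisfies $u\in\frac12K$ and $\|u-\theta v\|_0\le\varrho$.

*Step 1: the sample points.* Give each sample an independent status $\ell_i$. It equals $0$ with probability $\tau$, and is otherwise uniform on $[L]$. If $\ell_i=0$, draw $x_i$ afresh from $\mu$. Otherwise take an entry of $S_{\ell_i}$ at a uniformly random position.

The $m$ random positions are distinct except with probability $m^2/N_1=o(1)$. Moreover, $u$ is symmetric within each block. So, at a cost $o(1)$ in total variation, we may assume that $x_i$ is the $i$-th entry of $S_{\ell_i}$ whenever $\ell_i\ne0$.

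Let $H_\ell$ be $S_\ell$ without its first $m$ entries. Then $\mathbf x=(x_i)$, $(\ell_i)$ and $H=(H_\ell)$ are independent, and $\mathbf x\sim\mu^m$.

*Step 2: the responses.* Replace the mean $(Au)(x_i)$ of $y_i$ by
$$g_i=\sum_{I\not\ni\ell_i}c_I\,AU[H_I](x_i)+\sum_{I\ni\ell_i}c_I\,AU[H_I,x_i](x_i).$$
We compare the two means term by term, conditionally on the statuses and on $x_i$. If $\ell_i\notin I$, then $x_i$ is independent of $S_I$, and Lemma 7(a) applies directly. If $\ell_i\in I$, we fix the node $x_i$ and apply Lemma 7(a) to the other $N-1$ nodes. Hence
$$\mathbb E\big((Au)(x_i)-g_i\big)^2\le Lm/(N-1).$$
Both means lie in $[-1/2,1/2]$. By (1) and Pinsker's inequality, the replacement costs $O(m/\sqrt N)=o(1)$ in total variation. Let $\widetilde P$ be the resulting law.

*Step 3: cancellation.* Each $g_i$ depends only on $(H,x_i,\ell_i)$. Given $(H,\mathbf x)$, the responses are therefore independent, with means $\bar g(x_i)$, where
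$$\bar g(x)=\alpha\sum_I(-1)^{L-|I|}AU[H_I](x)+\sum_Ic_I\pi_I\,AU[H_I,x](x).$$
By Lemma 7(b), the first term has second moment at most $\frac14\binom GL^{-1}=o(1/m)$. In the second term $x$ is one of the nodes. By Jensen's inequality and symmetry, its second moment is at most $\frac14\mathbb E\|AU\|_S^2$.

Finally, (1) and the convexity of relative entropy give $\mathrm{KL}(\widetilde P\|P_0)\le m\,\mathbb E\bar g(x_1)^2$. ∎

A *cell* is a set $K(v,\varrho)=\{w\in K:\|w-v\|_0\le\varrho\}$ with $v\in K$. For a cell $Q$, put
$$d_S(Q)=\inf_{w\in Q}\|Aw\|_S^2 .$$
In the next lemma, $d(Q)$ denotes either $\mathbb E\,d_S(Q)$ or $\inf_{w\in Q}\|Aw\|^2_{L^2(\mu)}$. In both cases $0\le d\le1$, and $d$ decreases when the cell grows. Also $d(K(tv,\varrho))\le d(K(v,\varrho))$ for $0\le t\le1$. Put
$$\kappa=m^{\epsilon/2},\qquad J=\lceil2/\epsilon\rceil .$$

**Lemma 9.** Let $r>0$ and $\theta\in(0,1]$. Assume the following.

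**(P)** For all $\varrho\ge r$ and $k\ge1$, every subset of $\{v\in K:d(K(v,\varrho))\le k/m\}$ with mutual distances greater than $4\varrho/\theta$ has at most $e^{8k}$ elements.

Then there are families of cells $\mathcal Q_1,\dots,\mathcal Q_J$ with
$$|\mathcal Q_j|\le(J+1)e^{8\kappa^j},\qquad d(Q)>\kappa^{j-1}/m\quad(Q\in\mathcal Q_j),$$
which together cover $\{v\in K:\|v\|_0>C_1r\}$. Here $C_1$ depends only on $\epsilon$ and $\theta$.

*Proof.* Let $\varrho_i=(8/\theta)^ir$. Let $V_{ij}$ be a maximal set as in (P) for $\varrho=\varrho_i$ and $k=\kappa^j$. Let $\mathcal Q_j$ consist of those cells $K(v',4\varrho_i/\theta)$, with $0\le i\le J$ and $v'\in V_{ij}$, for which $d>\kappa^{j-1}/m$. Only the covering property needs proof.

Fix $v\in K$. Let $j(i)$ be the least $j\ge0$ with $d(K(v,\varrho_i))\le\kappa^j/m$. This sequence is nonincreasing, with values in $\{0,\dots,J\}$. Hence $j(i)=j(i+1)=:j$ for some $i\le J$.

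If $j\ge1$, choose $v'\in V_{ij}$ within $4\varrho_i/\theta$ of $v$. The cell $Q=K(v',4\varrho_i/\theta)$ contains $v$ and lies in $K(v,\varrho_{i+1})$. So $d(Q)>\kappa^{j-1}/m$, and $Q\in\mathcal Q_j$.

If $j=0$, then (P) with $\varrho=\varrho_i$ and $k=1$ applies to the whole segment $[0,v]$. This gives $\|v\|_0\le5e^8\varrho_J/\theta=:C_1r$. ∎

The next lemma combines tests against convex sets, which go back to Le Cam [14] and Birgé [2], with an estimator of the polyhedral form used by Juditsky and Nemirovski [13].

**Lemma 10.** Take the families of Lemma 9, and let $m^{1+\epsilon}\le n\le N$ with $m$ large. Suppose that, with probability at least $1-\delta/4$ over $S\sim\mu^N$,
$$d_S(Q)\ge\kappa^{j-1}/(4m)\quad\text{for all }j\text{ and all }Q\in\mathcal Q_j.\tag{3}$$
Then $F(n,N)\le2C_1r$.

*Proof.* Fix $S$ satisfying (3), and fix $u\in K$. For each cell $Q$ in the families, let $g_Q\in[-1,1]^N$ be the point of least norm in the closure of the convex set $\{Aw|_S:w\in Q\}$. Then
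$$\|g_Q\|_S^2=d_S(Q),\qquad\langle g_Q,Aw\rangle_S\ge d_S(Q)\quad(w\in Q).\tag{4}$$

Let $Z_Q$ be the average of $g_Q(l)y_l$ over the $n$ observed indices $l$. We may think of responses as drawn at all $N$ nodes and then subsampled. Apply Bernstein's inequality to each of these two stages, with deviation $d_S(Q)/4$. For $Q\in\mathcal Q_j$ this gives
$$\mathbb P\{|Z_Q-\langle g_Q,Au\rangle_S|>d_S(Q)/2\}\le4e^{-nd_S(Q)/40}\le4e^{-\kappa^{j+1}/160}.$$
For large $m$, the sum of these probabilities over all cells is at most $\delta/4$.

Choose $\hat u\in K$ with $|Z_Q-\langle g_Q,A\hat u\rangle_S|<d_S(Q)$ for every $Q$. If there is none, put $\hat u=0$. Outside the exceptional event such an element exists. Then $v=(\hat u-u)/2$ belongs to $K$ and satisfies $\langle g_Q,Av\rangle_S<d_S(Q)$ for every $Q$. By (4), $v$ lies in none of the cells. Hence $\|v\|_0\le C_1r$. ∎

**Proof of Theorem 1.** *Lower bound.* Let $r>R(m)$, and let $T$ be an estimator with accuracy $r$. Put $N=m^{2+\epsilon}$ and $d=\mathbb E\,d_S$. We verify (P), with $\theta$ from Lemma 8.

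For each $v$ in a separated set as in (P), select $U_v(S)\in K(v,\varrho)$ with
$$\|AU_v\|_S^2\le d_S(K(v,\varrho))+1/m .$$
Lemma 8 gives a law $\widetilde P_v$ with $\mathrm{KL}(\widetilde P_v\|P_0)\le k+2$. The event $\{\|T-\theta v\|_0\le2\varrho\}$ has probability at least $3/4$ under the prior, and hence at least $1/2$ under $\widetilde P_v$. These events are disjoint. By (F1), the logarithm of their number is at most $2(k+2+\log2)\le8k$. So (P) holds, and Lemma 9 applies.

Changing one node changes $d_S(Q)$ by at most $1/N$. For $Q\in\mathcal Q_j$, McDiarmid's inequality gives
$$\mathbb P\{d_S(Q)<\kappa^{j-1}/(2m)\}\le\exp\Big(-\frac{N\kappa^{2j-2}}{2m^2}\Big)\le e^{-\kappa^{j+1}/2}.$$
A union bound yields (3), and Lemma 10 gives $F(m^{1+\epsilon},N)\le2C_1r$.

*Upper bound.* Let $n=\lceil\tau m/4\rceil$ and $r>F(n)$. Take a fixed-design estimator whose worst conditional failure probability $p(S)$ satisfies $\mathbb E\,p(S)\le\delta/2$. Apply it to the subsequence of $n$ sample points that minimizes $p$. This choice does not involve the responses.

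Write $\nu=\tau\mu+(1-\tau)\nu'$, and call a sample *clean* if it comes from the first component. Except with probability $e^{-cm}$, there are at least $2n$ clean samples. Their points are independent with law $\mu$. So the failure probability is at most $\delta/2+e^{-cm}\le\delta$. ∎

**Proof of Corollary 2.** Responses and nodes may be discarded. Hence $F(N)\le F(n,N)$, and both $F(n)$ and $R(m)$ are nonincreasing. The claims follow from Theorem 1. ∎

**Proof of Theorem 4(a).** Let $r>R_\mu(m)$ and $d(Q)=\inf_{w\in Q}\|Aw\|_{L^2(\mu)}^2$. If $d(K(v,\varrho))\le k/m$, choose $w_v$ in this cell with $m\|Aw_v\|^2_{L^2(\mu)}\le k+1$. By (1), the sample law of $(\mu,w_v)$ has relative entropy at most $k+1$ with respect to $P_0$. As above, (F1) gives (P), now with $\theta=1$. Apply Lemma 9 with $\epsilon/2$ in place of $\epsilon$.

Put $m'=\lceil m^{q/2+\epsilon}\rceil$ and $n=\lceil\tau m'/4\rceil$. For large $m$ we have $n\ge m^{1+\epsilon/2}$, and the remainder in (F2) is at most $1/(2m)$. So, with probability at least $1-\delta/4$, every cell satisfies
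$$d_S(Q)\ge\tfrac12\big(d(Q)-1/(2m)\big).$$
This implies (3). Lemma 10 with $N=n$, together with Theorem 1, gives $R(m')\le F(n)\le Cr$.

If $q>q(B_1)$, then $B_1^*$ has type $q/(q-1)$. Applying this to the evaluation functionals, which have norm at most $1$, gives $\mathfrak R_n\le C_0n^{-1/q}$. ∎

For linear estimators we use far fewer than $m^2$ atoms, so sample points will repeat. We handle this by Poisson moment matching, a method familiar from support size estimation [21].

**Lemma 11.** Fix $\eta\in(0,1)$. For $m\ge m_0(\epsilon,\eta)$ there are random finite measures $\zeta,\zeta'$ on $X$ with the following properties. The implied constants depend on $\epsilon$ and $\eta$.

(a) $\zeta$ is a finite sum of atoms. Given their number and masses, their locations are independent with law $\mu$. Also $\zeta'\ge2m\mu$.

(b) Except with probability $O(m^{-3})$, $\zeta$ has $O(m^{1+\epsilon/4})$ atoms, and both total masses lie in $[3m/2,\,2m(1+\eta)]$.

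(c) The unconditional laws of the Poisson processes with intensities $\zeta$ and $\zeta'$ are within $O(m^{-3})$ in total variation.

*Proof.* Let $a=m^{-\epsilon/4}$ and $D=\lceil16/\epsilon\rceil$. Put $t_j=j$ for $2\le j\le D$, and take $t_1\in(0,1)$. Let $w_j$ be the Lagrange weights with
$$\sum_jw_jt_j^i=\mathbf 1_{\{i=0\}}\qquad(0\le i<D).$$
As $t_1\to0$, we have $w_1\to1$ and the other weights tend to $0$. Fix $t_1$ so that $\sum_jw_j^-\le\eta/4$.

For each $j$, give $\zeta$ an independent Poisson number of atoms of mass $at_j$, with mean $2me^{at_j}w_j^+/(at_j)$. Construct $\zeta'$ in the same way from the $w_j^-$, and add $2m\mu$. Then (a) holds. For large $m$ the expected masses lie in $[2m,2m(1+\eta/2)]$, so Poisson concentration gives (b).

Group the points of each process by the atom that produced them. The numbers of groups of size $i$ are independent Poisson variables, with means
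$$\frac{2m}{i!}\sum_jw_j^{\pm}(at_j)^{i-1}.$$
The two means agree for $2\le i\le D$. For $i=1$ they differ by $2m$, which the component $2m\mu$ makes up. Groups of size greater than $D$ have expected number $O(ma^D)=O(m^{-3})$. This proves (c). ∎

**Proof of Theorem 5.** *Upper bound.* The conditional mean square error of a linear estimator is at most (2). By the minimax theorem,
$$\min_h\Big\{\sup_{u\in K}\Big(f(u)-\sum_ih_i(Au)(x_i)\Big)+\|h\|_2\Big\}=\sup\Big\{f(u):u\in K,\ \sum_i(Au)(x_i)^2\le1\Big\}=:\Omega .$$
So the minimum of (2) is at most $\Omega^2$.

Let $S,S'$ be disjoint blocks of $n=\lceil\tau m/4\rceil$ clean points. By scaling, $\Omega^2\le(m/n)\,\omega_S\,\omega_{S'}$. The right side has expectation $(m/n)\,\omega(m,n)^2$. Such blocks exist except with probability $e^{-cm}$. On that event we use $\Omega\le\sup_Kf\le\sqrt m\,\omega(m,n)$.

*Lower bound.* Let the weights $h$ have root mean square error at most $r>0$. Taking $u=0$ gives $\mathbb E\|h\|_2^2\le r^2$ for every $\nu\ge\tau\mu$. Replace $h$ by $0$ whenever $\|h\|_2>mr$. This changes the bias by at most $r$. Put
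$$\Psi(\mathbf x,u)=\sum_ih_i(\mathbf x)(Au)(x_i)-f(u).$$
For all $u\in K$ and $\nu\ge\tau\mu$ we now have
$$|\mathbb E\Psi|\le2r,\qquad\mathbb E\|h\|_2^2\le r^2.\tag{5}$$
It follows that $\sup_Kf\le3\sqrt m\,r$, and hence $|\Psi|\le4m^{3/2}r$ everywhere.

Let $N=m^{1+\epsilon}$. Select a symmetric $U(S)\in K$ with $\|AU\|_S^2\le1/m$ and $f(U)\ge\omega_S/2$. Take $G=\lceil m^{\epsilon/2}\rceil$ disjoint blocks $S_\ell$ of size $\lfloor N/G\rfloor$. Put $d=\lceil2/\epsilon\rceil$, and choose an integer $L$ and $\eta\in(0,1)$ with
$$\frac{L-d}{L(1+\eta)}\ge\tau .$$

Let $\zeta_1,\dots,\zeta_L$ be independent copies of $\zeta$ from Lemma 11, with the atoms of $\zeta_\ell$ placed at the first entries of $S_\ell$. If $\zeta_\ell$ has no atoms or too many, replace it by a unit mass at the first entry. This has probability $O(m^{-3})$. Draw $m$ points $\mathbf x$ independently from the normalization of $\sum_\ell\zeta_\ell$, and define
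$$\beta_k=\mathbb E\,\Psi(\mathbf x,U[S_{[k]}]),\qquad0\le k\le L .$$

First let $k\le d$, and condition on $(S_\ell,\zeta_\ell)_{\ell\le k}$. This fixes $U[S_{[k]}]$. Up to an error $O(m^{-3})$, the sample $\mathbf x$ consists of the first $m$ points, in random order, of a Poisson process with intensity $\sum_\ell\zeta_\ell$. By Lemma 11(c), replacing the $\zeta_\ell$ with $\ell>k$ by copies of $\zeta'$ changes its law by $O(m^{-3})$.

After this replacement, the design dominates $\tau\mu$ except with probability $O(m^{-3})$. Hence (5) and the uniform bounds on $\Psi$ and $h$ give
$$|\beta_k|\le3r\quad(0\le k\le d),\qquad\mathbb E\|h(\mathbf x)\|_2^2\le2r^2.\tag{6}$$

Next let $k=L$. Each $x_i$ is an entry of $S_{[L]}$ whose position is independent of $S$. By Jensen's inequality, $\mathbb E\,AU[S_{[L]}](x_i)^2\le1/m$. The Cauchy–Schwarz inequality gives
$$|\beta_L+\mathbb Ef(U)|\le\sqrt2\,r.\tag{7}$$

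It remains to connect (6) and (7). Define $U_J$ as in Lemma 7(b). Since the blocks are exchangeable,
$$\beta_k=-\mathbb Ef(U)+\sum_{j=0}^L\binom kj\alpha_j,\qquad\alpha_j=\mathbb E\sum_ih_i(\mathbf x)\,AU_{[j]}(x_i).$$
We claim that $\mathbb E\,AU_{[j]}(x_i)^2\le4\binom{G-1}{j-1}^{-1}$ for $j\ge1$. Suppose $x_i$ is taken from $S_\ell$. If $\ell>j$, the claim follows from Lemma 7(b). If $\ell\le j$, split the alternating sum according to whether $I$ contains $\ell$. Conditionally on $S_\ell$, Lemma 7(b) applies to each part, with $G-1$ blocks and order $j-1$. This proves the claim.

For $d<j\le L$ the bound in the claim is at most $C/m$, so $|\alpha_j|\le Cr$. Thus, on $\{0,\dots,L\}$, $\beta_k$ is within $Cr$ of a polynomial in $k$ of degree at most $d$. By (6) and Lagrange interpolation, $|\beta_L|\le Cr$. Now (7) gives $\omega(m,N)\le2\,\mathbb Ef(U)\le Cr$. ∎

## 5 Illustrations

### 5.1 A Legendre expansion on $\ell^1$

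The example of [12] is $Au=\sum_ii^{-r}u_i\phi_i$ on $\ell^1$, where $r>0$ and the $\phi_i$ are Legendre polynomials bounded by $1$. Choose $p>\max(2,1/r)$. Bounding a maximum by an $\ell^p$ norm and using Khintchine's inequality gives
$$\mathfrak R_n\le\frac1n\sup_{\mathbf x}\mathbb E\max_i\,i^{-r}\Big|\sum_l\sigma_l\phi_i(x_l)\Big|\le C_rn^{-1/2}.$$
By Theorem 4(a), $R(m^{1+\epsilon})\le CR_\mu(m)$ for $m\ge m_0(r,\epsilon,\tau,\delta)$, for every source set satisfying (A2) and every error seminorm. For this operator, knowing the design never improves the exponent of the rate.

### 5.2 Cubes: proofs of Theorems 3(b) and 4(b)

The next lemma is a variant of the lower bounds in [17, 22]. We include the proof.

**Lemma 12.** Let $X=[k]$ with $k=\lceil m^{1+\epsilon}\rceil$. Let $\mu$ be uniform and $f(u)=\int Au\,d\mu$. If $A(K)\supset\{-\gamma,\gamma\}^k$, then $R(m)\ge c\gamma$ for large $m$, where $c=c(\epsilon,\tau)$.

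*Proof.* Let $a=2m/k$ and $D=\lceil2/\epsilon\rceil$. Take distinct $t_0,\dots,t_D\in[1,1/\tau]$, and weights with $\sum_jw_jt_j^i=\mathbf 1_{\{i=0\}}$ for $0\le i\le D$. For a small constant $b>0$, define two priors by drawing independent pairs $(\lambda_x,\sigma_x)$ with
$$\mathbb P_\pm\{\lambda_x=t_j,\ \sigma_x=\sigma\}=\frac{1\pm b\sigma e^{at_j}w_j}{2(D+1)},\qquad\sigma\in\{-1,1\}.$$
Let $\nu$ be proportional to $\lambda$, so that $\nu\ge\tau\mu$. Choose $u\in K$ with $(Au)(x)=\gamma\sigma_x$.

Observe each $x$ a Poisson number of times, with mean $a\lambda_x$. With probability $1-o(1)$ this supplies at least $m$ samples. For $1\le i\le D$, the probability that $x$ is observed $i$ times and $\sigma_x=\sigma$ is the same under both priors. So is the probability that $x$ is not observed. The two data laws therefore differ by at most $k(a/\tau)^{D+1}=o(1)$.

On the other hand, $f(u)/\gamma$ tends in probability to $\pm b/(D+1)$. So every estimator errs by more than $b\gamma/(2D+2)$, with probability at least $1/2-o(1)$, under one of the priors. ∎

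**Proof of Theorem 3(b).** Apply Lemma 12 with $\epsilon=\eta/2$, with $K$ the unit ball of $\ell_\infty^k$, and with $A$ the identity. For $N=m^{1+\eta}$ we have $\mu_S\ge\mu/2$ with probability $1-o(1)$. On this event, the average of $y_l\,\mu(x_l)/\mu_S(x_l)$ over the $m$ observed indices is unbiased and has variance at most $4/m$. ∎

**Proof of Theorem 4(b).** Put $q_0=q(B_1)$, and choose $\epsilon$ with $q(1+\epsilon)<q_0$. Let $m'=\lceil m^{q/2}\rceil$ and $k=\lceil(m')^{1+\epsilon}\rceil$. Take $f_1,\dots,f_k\in B_1^*$ from (F3), and set $(Au)(j)=f_j(u)$.

By duality, the image of the unit ball contains the open ball of radius $1/2$ in $\ell_{q_0}^k$. It therefore contains $\{-\gamma,\gamma\}^k$ with $\gamma=k^{-1/q_0}/3$. Choose one preimage of each vertex in the unit ball, and let $K$ be their symmetric convex hull.

Lemma 12 gives $R(m')\ge cm^{-q(1+\epsilon)/(2q_0)}$, and this exponent exceeds $-1/2$. The sample mean gives $R_\mu(m)\le(\delta m)^{-1/2}$. ∎

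### 5.3 A nonlinear gain: proof of Theorem 6

In this example, every perturbation of an informative point leaves a trace in another region. A quadratic statistic detects the trace, so the perturbed points can be discarded.

*The problem.* Put $s=\lfloor(m/2)^{1/16}\rfloor$. Let $X$ be the disjoint union of $X_0=[s^5]$ and sets $X_j$, $j\in[s^5]$, each with $4s^{12}$ points. Let $\mu$ spread mass $s^{-14}$ uniformly on $X_0$, and the remaining mass uniformly on the rest.

The unknown is $u=(t,(\phi_j)_j)$, with $t\in\mathbb R$ and $\phi_j:X_j\to\mathbb R$. Write $\bar\phi_j$ for the mean of $\phi_j$, and define
$$f(u)=t,\qquad Au|_{X_j}=\phi_j,\qquad(Au)(j)=\tfrac12(t-\bar\phi_j)\quad(j\in X_0).$$
Let $B_1$ have unit ball
$$K=\Big\{|t|\le1,\ \ \max_j\|\phi_j\|_\infty\le1,\ \ \sum_j\|\phi_j\|_\infty\le2s^3\Big\}.$$

*The lower bounds.* Draw $N=m^{21/20}\le s^{17}$ nodes. With probability $1-o(1)$, at most $2s^3$ of them lie in $X_0$, and at most $2s^{12}$ lie in each $X_j$.

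Take $t=1/2$. For each node $j\in X_0$, let $\phi_j$ be the indicator of a half of $X_j$ that contains no node. Let the other $\phi_j$ vanish. Then $u\in K$, and $Au$ vanishes at every node. So $u$ and $-u$ give the same data, and $F(N)\ge1/2$. Also $\omega(m,N)\ge1/2-o(1)$, and Theorem 5 gives $R_{\rm lin}(m)\ge c$.

*The estimator.* Use two disjoint subsamples of size $s^{16}$. In the first, let $D_j$ be the set of points of $X_j$ drawn at least twice. Let $y_x,y_x'$ be the first two responses at $x$, and put
$$Z_j=\sum_{x\in D_j}y_xy_x',\qquad W_j=\sum_{x\in D_j}\phi_j(x)^2 .$$
Call $j$ *good* if $|D_j|\le4s^{11}$ and $Z_j\le s^{15/2}$.

Given the sample points, $Z_j$ has mean $W_j$. By Hoeffding's inequality, except with probability $e^{-cs^3}$ we have $|Z_j-W_j|\le s^7$ whenever $|D_j|\le4s^{11}$. We work on this event.

At most one eighth of the indices have $|D_j|>4s^{11}$. At most one quarter have $\|\phi_j\|_\infty>8s^{-2}$. All others have $W_j\le256s^7$ and are good. So at least half of the indices are good.

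Suppose $|\bar\phi_j|>1/s$. Each point of $X_j$ has $\nu$-mass at least $\tau/(8s^{17})$, so it lies in $D_j$ with probability at least $cs^{-2}$. Hence $\mathbb EW_j\ge cs^8$. Multinomial counts are negatively associated [10], so $\operatorname{Var}W_j\le\mathbb EW_j$. By Chebyshev's inequality and a union bound, no such $j$ is good, except with probability $O(s^{-3})$.

Estimate $t$ by the average of $2y$ over those observations in the second subsample that fall on good points of $X_0$. If there are none, return $0$. Except with probability $e^{-cs^2}$, there are at least $\tau s^2/4$ of them. The conditional bias is at most $1/s$, and the conditional variance is at most $16/(\tau s^2)$. The error never exceeds $3$. So the root mean square error is at most $C/s$. ∎

### 5.4 The quadratic threshold: proof of Theorem 3(a)

Here quadratic statistics reduce exponentially many candidates to a list of polynomial size. A weak direct signal then suffices to estimate the listed coordinates.

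*A code.* Put
$$s=\lceil m^{\eta/60}\rceil,\qquad b=s^2,\qquad k=s^{10},\qquad M=\lceil e^{s^4}\rceil,\qquad N=\lceil m^{2-\eta}\rceil .$$
Choose a prime $p\in[2N,4N]$. For $a\in[M]$ and $i\in[k]$, draw $(j_{ai},h_{ai},\chi_{ai})$ independently and uniformly from $[b]\times\mathbb F_p\times\{-1,1\}$. With positive probability, both of the following hold.

(i) For all $a\ne a'$, we have $\#\{i:j_{ai}=j_{a'i}\}\le2k/b$ and $|\sum_i\chi_{ai}\chi_{a'i}|\le k/b$.

(ii) For every set $\mathcal F\subset[k]\times[b]\times\mathbb F_p$ of density at most $1/4$, fewer than $kbp$ indices $a$ have $(i,j_{ai},h_{ai})\in\mathcal F$ for at least $k/2$ values of $i$.

Indeed, (i) fails with probability at most $M^2(e^{-k/(3b)}+2e^{-k/(2b^2)})=o(1)$. In (ii), a given $a$ qualifies for a given $\mathcal F$ with probability at most $e^{-k/8}$. So (ii) fails with probability at most $2^{kbp}(Me^{-k/8})^{kbp}=o(1)$. Fix such a code.

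*The problem.* Let $X$ consist of $X_0=[k]$ and regions $X_{ij}$, $(i,j)\in[k]\times[b]$, each a copy of $\mathbb F_p^2$. Let $\mu$ spread mass $1/2$ uniformly on $X_0$, and mass $1/2$ uniformly on the regions.

The unknown is $u=(\phi_a)_{a\in[M]}$, with $\phi_a:\mathbb F_p\to\mathbb R$. Put
$$\|u\|_{B_1}=\sum_a\|\phi_a\|_\infty,\qquad\|u\|_0=\max_a|\bar\phi_a|,$$
and let $K$ be the unit ball. With $\gamma=(s^3/m)^{1/2}$, define
$$(Au)(x)=\sum_{a:\,j_{ai}=j}\phi_a(x_2-h_{ai}x_1)\quad(x\in X_{ij}),\qquad(Au)(i)=\gamma\sum_a\chi_{ai}\bar\phi_a\quad(i\in X_0).$$

*The fixed design.* Fix any $N$ nodes and an index $a$. The nodes in the regions $X_{i,j_{ai}}$ produce at most $p/2$ residues $x_2-h_{ai}x_1$. Let $\phi_a$ vanish on these residues and equal $1/2$ elsewhere. Let the other coordinates vanish, and call the resulting element $u^a$.

The elements $u^a$ are $1/4$-separated. At the nodes, $|Au^a|\le\gamma/2$. With at most $sm$ responses, the relative entropy with respect to pure noise is therefore at most $s^4/4$. By (F1), no estimator has error below $1/8$ with probability at least $1/2$ for all $a$. This proves the bound on $F$.

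*The list.* Now let $\nu\ge\tau\mu$ and $u\in K$. In each region, keep the first response at each distinct sampled point. Call two distinct points *$h$-adjacent* if they have the same value of $x_2-hx_1$. A pair is $h$-adjacent for at most one $h$.

Let $n_{ijh}$ count the $h$-adjacent sampled pairs in $X_{ij}$, and let $Z_{ijh}$ be the sum of $y_xy_{x'}$ over these pairs. Put $\Lambda=m^2/(k^2b^2p)$, so that $\Lambda\ge s^{35}$ for large $m$. Define
$$\mathcal F=\{(i,j,h):n_{ijh}>2^{11}\Lambda\ \text{ or }\ Z_{ijh}>\Lambda s^{-3}\}.$$
List $a$ if $(i,j_{ai},h_{ai})\in\mathcal F$ for at least $k/2$ values of $i$.

The adjacency graph is a union of cliques, so its degrees are at most $(2n_{ijh})^{1/2}$. By the Efron–Stein inequality, the conditional variance of $Z_{ijh}$ is at most $(2n_{ijh})^{3/2}$. Whenever $n_{ijh}\le2^{11}\Lambda$, we obtain
$$\mathbb P\big\{|Z_{ijh}-\mathbb E[Z_{ijh}\mid\mathbf x]|>\Lambda s^{-3}/2\ \big|\ \mathbf x\big\}\le Cs^6\Lambda^{-1/2}\le Cs^{-23/2}.\tag{8}$$

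*The list is short.* At most $1/16$ of the regions contain more than $16m/(kb)$ samples. Each other region contains at most $128p\Lambda$ pairs, so at most $1/16$ of its slopes $h$ have $n_{ijh}>2^{11}\Lambda$. At most $1/16$ of the regions have $\sup_{X_{ij}}|Au|>16/b$, because these suprema sum over $j$ to at most $1$.

Every remaining triple has $\mathbb E[Z_{ijh}\mid\mathbf x]\le2^{19}\Lambda s^{-4}$. By (8) and Markov's inequality, $\mathcal F$ has density at most $1/4$ with probability $1-o(1)$. By (ii), the list then has fewer than $kbp$ members.

*The list contains the large coordinates.* At most $s$ indices $a$ satisfy $|\bar\phi_a|\ge1/s$. Fix one, and put
$$e_i=\sum_{a'\ne a:\ j_{a'i}=j_{ai}}\|\phi_{a'}\|_\infty .$$
By (i), $\sum_ie_i\le2k/b$. So $e_i\le4/b$ for at least $k/2$ indices $i$. Fix such an $i$, and write $j=j_{ai}$ and $h=h_{ai}$. An $h$-adjacent pair with common residue $t$ satisfies
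$$(Au)(x)\,(Au)(x')\ge\tfrac12\phi_a(t)^2-3e_i^2 .$$

With probability $1-o(1)$, every region receives at least $m_1=\lceil\tau m/(4kb)\rceil$ clean samples, and no two clean samples in a region coincide. The latter holds because $m^2/p^2\to0$.

The first $m_1$ clean points of $X_{ij}$ have independent uniform residues $t_l$. The sum
$$W=\sum_{l<l'}\mathbf 1_{\{t_l=t_{l'}\}}\,\phi_a(t_l)^2$$
has mean at least $c\Lambda s^{-2}$, and variance at most $m_1^2/p+m_1^3/p^2\le2\Lambda$. So $W\ge c\Lambda s^{-2}/2$, except with probability $O(s^4/\Lambda)$.

If $n_{ijh}>2^{11}\Lambda$, the triple is already in $\mathcal F$. Otherwise
$$\mathbb E[Z_{ijh}\mid\mathbf x]\ge W/2-C\Lambda s^{-4}\ge2\Lambda s^{-3},$$
and (8) places the triple in $\mathcal F$, except with probability $Cs^{-23/2}$. There are at most $sk=s^{11}$ pairs $(a,i)$ to consider. Hence all large coordinates are listed with probability $1-o(1)$.

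*Estimating the listed coordinates.* With probability $1-o(1)$, each $i\in X_0$ is observed at least $\tau m/(4k)$ times. Let $\bar y_i$ be its mean response. For listed $a$, estimate $\phi_a$ by the constant
$$\frac1{\gamma k}\sum_i\chi_{ai}\bar y_i .$$
Estimate the other coordinates by zero.

Condition on the sample points and on the responses outside $X_0$. This fixes the list. By (i), each estimate has bias at most $1/b$ for $\bar\phi_a$. By Hoeffding's inequality, it deviates from its mean by more than $1/s$ with probability at most $2e^{-\tau s/8}$. A union bound over the list gives error at most $2/s$ with probability $1-o(1)$, uniformly in $(\nu,u)$. ∎

## 6 Conclusion and future work

For symmetric convex source sets and designs $\nu\ge\tau\mu$, we compared inverse learning under an unknown design with its fixed-design and known-design versions, on an arbitrary Banach space. The first comparison needs between $m^{1+o(1)}$ and $m^{2+o(1)}$ nodes, and both exponents occur. The worst case of the second is determined by the type of the dual space. For linear estimators of a functional, $m^{1+o(1)}$ nodes always suffice, but nonlinear estimators can do polynomially better.

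Several questions remain.

- Theorem 1 does not give the exact polynomial exponent of each individual problem. Theorem 3 shows that no single power of $m$ as the number of nodes can do so.
- We do not know whether the exponent $2$ is also optimal in Corollary 2, where every node carries a response. By Theorem 6 it cannot be lowered to $21/20$ or below.
- Our lower bounds use designs that are bounded only from below. The case of a two-sided density bound is open.
- Apart from (2), the general estimators are not given by a convex program. Efficient versions would be useful.
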